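# Almost Budget Balanced VCG Mechanisms for Several Divisible Goods: Substitutes, Complements, and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of divisible goods is to be shared among $n$ agents who have quasi-linear utilities and private concave valuations. We ask whether the Vickrey-Clarke-Groves (VCG) payments can be rebated, without a deficit, so that the worst-case ratio of budget surplus to optimal welfare vanishes as $n$ grows. We show that they can in each of three settings: the goods are substitutes; each agent wants at most a fixed multiple of an equal share; or the goods are links of a network and the agents' routes are known. The rebates may be negative, which is unavoidable, but for a given accuracy they are bounded by a constant multiple of per capita welfare. The proof establishes existence and gives no rate.

Complements can make the goal unattainable. On two links in series with private routes, and for all large $n$, every efficient, dominant strategy, deficit-free mechanism retains more than 5% of the optimal welfare at some profile. Among classes of polyhedral valuations that contain the single-good demands and are closed under merging and scaling of demands, the worst-case ratio vanishes if and only if all valuations in the class have the substitutes property.

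## 1. Introduction

We study how much money must leave a group of strategic agents who share several divisible goods efficiently. The agents' valuations are private and concave, and have no parametric form. The planner has no use for revenue, so any payment that is not returned is a loss. Our question is whether this loss can be made negligible, at every profile of valuations, when the agents are many. Two examples show the cases of interest.

*Example 1.* Users share a few parallel channels. A user can divide her traffic among them, and she moves it to the others when one becomes expensive. The channels are substitutes.

*Example 2.* Users share two links in series. Some need the first link, some the second, and some need equal amounts of both. For the last group the links are complements. The planner may or may not know which user needs which route.

The VCG mechanism makes truthful reporting a dominant strategy and allocates efficiently, but in general it cannot balance the budget (Green and Laffont, 1979). Part of its surplus can be returned through rebates that depend only on the other agents' reports (Bailey, 1997; Cavallo, 2006). Moulin (2009) and Guo and Conitzer (2009) found the worst-case optimal rebates for identical indivisible objects. Moulin measured the surplus against the optimal welfare, with and without voluntary participation, and we use his measure. Guo (2011) showed that almost all the surplus can be returned in combinatorial auctions with gross substitutes when agents far outnumber objects. In that regime most agents receive nothing. With divisible goods, every agent may receive a share and influence the prices.

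For one divisible good, Chorppath et al. (2011) designed rebates for valuations known up to a scalar. Thirumulanathan et al. (2017) did so for the scalar strategy VCG (SSVCG) mechanism of Yang and Hajek (2007) and Johari and Tsitsiklis (2009). They named networks and general convex settings as a direction for further work, and that suggestion is our starting point. Another line of work reduces the surplus by giving up efficiency (de Clippel et al., 2014; Nath and Sandholm, 2019). We keep efficiency exact.

The closest result is that of Guo (2026) for the binary public project. Without voluntary participation, he obtains a worst-case loss of $O(1/\log\log n)$ by repeatedly correcting the bias of an estimate. His analysis combines a Fourier formula for $|t|$ with the fact that the characteristic function of a nonnegative variable extends analytically to a half-plane. We borrow the second idea. Our problem with a single good is close to his, because the optimal welfare is then an integral over prices of the smaller of supply and demand. With several goods the welfare is a general concave function of the supply, and we need a different argument.

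We make two contributions, both for a fixed number of goods.

1. The worst-case ratio can be made to vanish for substitutes, for arbitrary concave valuations with small demands, and for networks with known routes (Theorem 1). Voluntary participation must be relaxed, and we bound its violation.
2. The ratio exceeds $1/20$ for all large $n$ in Example 2 when routes are private (Theorem 2). More generally, in the polyhedral classes described in the abstract, one valuation without the substitutes property keeps the ratio away from zero (Theorem 3).

Theorem 3 is a maximal domain result, in the manner of Gul and Stacchetti (1999) and Ausubel and Milgrom (2002). The reason that substitutes appear is as follows. In a large economy, removing a typical agent acts like adding her bundle to the supply. Designing rebates then amounts to undoing a convolution with the distribution of bundles. With substitutes, the relevant coordinates of a bundle are nonnegative, and the convolution erases no band of frequencies. With complements, a difference of two coordinates can be relevant, and a whole band can be erased.

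Section 2 gives the model and states the results. Section 3 passes to the dual of the design problem. Section 4 describes the effect of removing an agent. Section 5 proves Theorem 1, and Section 6 proves Theorems 2 and 3. Section 7 gives applications to scalar bids and to public decisions, and Section 8 concludes.

## 2. The setting

### 2.1 VCG mechanisms with rebates

There are $n\ge2$ agents and $L$ goods. The supply is $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the maximum norm. A *valuation* is a continuous, concave, nondecreasing function $v_i:\mathbb R_+^L\to\mathbb R_+$ with $v_i(0)=0$. Utility is valuation minus payment. For a profile $v$, a set $S$ of agents, and a supply $c$, let

$$F_S(c)=\max\Big\{\sum_{j\notin S}v_j(x_j):x_j\ge0,\ \sum_{j\notin S}x_j\le c\Big\},\qquad W_S=F_S(\mathbf 1).$$

The subscript lists the agents who are *removed*. We write $F$ and $W$ when $S$ is empty, and $W_i$, $W_{ij}$ when $S=\{i\}$, $\{i,j\}$.

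A VCG mechanism selects an efficient allocation $x$ and charges

$$p_i=W_i-\sum_{j\ne i}v_j(x_j)-r_i(v_{-i}),$$

where $r_i$ is the rebate. Agent $i$'s utility is $W-W_i+r_i$. The surplus before and after rebates is

$$R=\sum_iW_i-(n-1)W,\qquad B=R-\sum_ir_i(v_{-i}).\tag{1}$$

Neither depends on which efficient allocation is selected.

If the class of valuations is closed under multiplication by $\theta\in[0,1]$, every efficient dominant strategy mechanism has this form (cf. Holmström, 1979). Indeed, along the path $\theta v_i$, both $W$ and agent $i$'s utility are convex in $\theta$ with the common bounded subgradient $v_i(x_i)$. Their difference is therefore constant.

Deleting the agents of $S$ from $x$ gives

$$0\le W-W_S\le\sum_{j\in S}v_j(x_j),\quad\text{hence}\quad\sum_i(W-W_i)\le W\quad\text{and}\quad0\le R\le W.\tag{2}$$

The *indirect utility* at prices $\lambda\ge0$ is $H_j(\lambda)=\sup_{y\ge0}\{v_j(y)-\lambda\cdot y\}\in[0,\infty]$. For a strictly positive supply $c$, concave duality gives

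$$F_S(c)=\min_{\lambda\ge0}\Big\{\lambda\cdot c+\sum_{j\notin S}H_j(\lambda)\Big\}.\tag{3}$$

The minimizers are the supergradients of $F_S$ at $c$.

### 2.2 Almost budget balance

For a class $\mathcal V$ of valuations, let $t_n(\mathcal V)$ be the infimum of the numbers $t$ for which some rebates satisfy

$$0\le B(v)\le tW(v)\qquad\text{for all }v\in\mathcal V^n.$$

The left inequality rules out a deficit. By (2), $t_n\le1$. We want $t_n\to0$.

Voluntary participation cannot be added to this requirement, for a reason known from Moulin (2009) and Guo and Conitzer (2009). Take one good and the valuations $\theta_i\min\{x_i,1/(n-1)\}$ with $\theta_i\in\{0,1\}$. Voluntary participation of an agent with $\theta_i=0$ makes every rebate nonnegative. When exactly one $\theta_i$ is zero, $R=0$, and so $r_i(1,\dots,1)=0$. At the profile $(1,\dots,1)$ we then have $B=R=W$. We therefore allow negative rebates and control their size.

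### 2.3 Valuation classes and results

A valuation has the *substitutes property* if its indirect utility is submodular:

$$H(\lambda\wedge\lambda')+H(\lambda\vee\lambda')\le H(\lambda)+H(\lambda').$$

This is the usual dual form of the condition that raising one price does not reduce the demand for other goods (Ausubel and Milgrom, 2002; Milgrom and Strulovici, 2009). Every valuation has the property when $L=1$.

**Assumption 1.** The domain of profiles is one of the following.

- (a) *Substitutes.* Each $v_i$ has the substitutes property.
- (b) *Small demands.* For a constant $M$, each $v_i$ satisfies $v_i(y)=v_i\big(y\wedge(M/n)\mathbf 1\big)$.
- (c) *Known routes.* Each agent has a publicly known vector $a_i$ in the unit simplex $\Delta\subset\mathbb R_+^L$, and $v_i(y)=u_i(\max\{s:sa_i\le y\})$ for a private single-good valuation $u_i$.

After a change of units, (c) covers every network with $L$ links and fixed routes. Settings (a) and (c) place no bound on the relative sizes of the agents.

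**Theorem 1.** *Fix $L$, $M$ and $\varepsilon>0$. There is a constant $K$ such that, for every $n\ge K$ and every domain in Assumption 1, some rebates satisfy*

$$0\le B(v)\le\varepsilon W(v),\qquad|r_i(v_{-i})|\le K\,\frac{W_i}{n}$$

*at all profiles and for all $i$. In settings (a) and (b) the rebates can be taken anonymous.*

In particular, no agent's utility is below $-KW_i/n$.

For Example 2 with private routes, let $\mathcal N$ consist of the valuations

$$\theta\min\{y_1,d\},\qquad\theta\min\{y_2,d\},\qquad\theta\min\{y_1,y_2,d\}\qquad(\theta,d\ge0).$$

**Theorem 2.** *For all sufficiently large $n$, the following holds. If an efficient dominant strategy mechanism on $\mathcal N^n$ satisfies $-\alpha W\le\sum_ip_i\le\beta W$ at every profile, with $\alpha,\beta\ge0$, then $\alpha+\beta>1/20$.*

Call a valuation *polyhedral* if its indirect utility is a maximum of finitely many affine functions. Call a class *rich* if its indirect utilities form a convex cone that contains $(\theta-\lambda_l)_+$ for every good $l$ and every $\theta\ge0$. The function $d(\theta-\lambda_l)_+$ is the indirect utility of $\theta\min\{y_l,d\}$. Adding indirect utilities merges two demands, and multiplying by a constant scales the quantities demanded.

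**Theorem 3.** *Fix $L$, and let $\mathcal V$ be a rich class of polyhedral valuations. If all its members have the substitutes property, then $t_n(\mathcal V)\to0$. Otherwise $\liminf_nt_n(\mathcal V)>0$.*

## 3. From the design problem to a pair of profiles

Call a domain *$(\varepsilon,K)$-solvable* if some rebates satisfy $|B|\le\varepsilon W$ and $|r_i|\le KW_i/n$ throughout it. For Theorem 1 it suffices to find, for each $\varepsilon$, a $K$ that makes all the domains with $n\ge K$ solvable.

To see this, lower each $r_i$ by $\varepsilon W_i/(n-1)$. By (2), this raises $B$ by an amount between $\varepsilon W$ and $2\varepsilon W$. The new surplus lies in $[0,3\varepsilon W]$, and $K$ grows by at most $2\varepsilon$. In (a) and (b), averaging over permutations of the agents then gives anonymity.

The next lemma describes what an unsolvable domain must contain.

**Lemma 4.** *Suppose a domain is not $(\varepsilon,K)$-solvable. Then there are a sign function $\sigma$ on profiles, with values $\pm1$, and a finitely supported random triple $(i,v,v')$ with $W(v),W(v')>0$, such that:*

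- *(a) $(i,v,v')$ and $(i,v',v)$ have the same law, and $v_{-i}=v'_{-i}$;*
- *(b) $i$ is uniform on the agents and independent of $v$;*
- *(c) $\sigma(v')=-\sigma(v)$ with probability at least $1-1/n-1/K$;*
- *(d) $\mathbb E[\sigma(v)R(v)/W(v)]>\varepsilon$.*

*Proof.* Each variable $r_i(v_{-i})$ ranges over a compact interval, and each profile imposes a closed constraint. By Tychonoff's theorem, some finite set of profiles has inconsistent constraints. Profiles with $W=0$ can be discarded, since their constraints hold automatically.

On this finite set, the attainable vectors $(B(v))_v$ form a compact convex set that misses the box $\prod_v[-\varepsilon W(v),\varepsilon W(v)]$. Let $\nu$ separate the two sets strictly, and normalize it by $\sum_v|\nu(v)|W(v)=1$. Put $\nu_i(v_{-i})=\sum_{v_i}\nu(v_i,v_{-i})$. Choosing each rebate at the appropriate end of its interval gives

$$\sum_v\nu(v)R(v)>\varepsilon+\frac Kn\sum_i\sum_{v_{-i}}|\nu_i(v_{-i})|\,W_i.\tag{4}$$

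The left side is at most 1.

Let $\sigma$ be the sign of $\nu$. Fix $i$ and $v_{-i}$, and let $N^+$ and $N^-$ be the positive and negative masses of $\nu$ on the profiles that extend $v_{-i}$. For two such profiles $v,v'$ of opposite signs, give $(i,v,v')$ the probability

$$\frac{W_i}{n}\cdot\frac{|\nu(v)|\,|\nu(v')|}{\max\{N^+,N^-\}}.$$

The sum over $v'$ is at most $|\nu(v)|W(v)/n$. Put the shortfall on $(i,v,v)$. Then (a) and (b) hold, and (4) gives (d). The probability of opposite signs is

$$\frac1n\sum_i\Big(\sum_v|\nu(v)|W_i-\sum_{v_{-i}}|\nu_i(v_{-i})|W_i\Big)\ge1-\frac1n-\frac1K,$$

by (2) and (4). ∎

## 4. Removing an agent from a large economy

Fix a profile with $W>0$ and an efficient allocation $x$. In setting (b) choose $x_j\le(M/n)\mathbf 1$, and in (c) choose $x_j$ proportional to $a_j$. In (a) and (b), give all agents the same arbitrary label $a_j\in\Delta$. Define

$$z_j=nx_j,\qquad\mu=\frac1n\sum_j\delta_{(a_j,z_j)},\qquad\rho=\frac RW,\qquad f(t)=\frac nW\big[F(\mathbf 1+t/n)-W\big].$$

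The function $f$ shows the dependence of welfare on supply at the scale of one agent. Write $z_S=\sum_{j\in S}z_j$.

If $\|c-\mathbf 1\|\le1/2$, a supergradient $\lambda$ of $F_S$ at $c$ is nonnegative and satisfies $\lambda\cdot c\le F_S(c)\le3W/2$. Hence

$$\|\lambda\|_1\le3W.\tag{5}$$

So $f$ is 3-Lipschitz on $\|t\|\le n/2$. Outside this cube, redefine $f$ as the infimum of its tangent planes at points of the cube. Then $f$ belongs to the space $\mathcal K$ of concave 3-Lipschitz functions on $\mathbb R^L$ that vanish at 0. This space is compact and metrizable under locally uniform convergence. The group $\mathbb R^L$ acts continuously on it by

$$(\tau_zf)(t)=f(t+z)-f(z).$$

We now show that removing a typical agent, or a typical pair, translates $f$. The proof is an approximate version of the Helly-type bound on the number of support constraints of a convex program (Calafiore and Campi, 2005).

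**Lemma 5.** *For $T,\delta>0$ there is a number $k(L,T,\delta)$ with the following property. For $n\ge6T$, each profile has a set $E$ of at most $k(L,T,\delta)$ agents such that*

$$0\le F\Big(\mathbf 1+\frac{t+z_S}n\Big)-\sum_{j\in S}v_j(x_j)-F_S\Big(\mathbf 1+\frac tn\Big)\le\frac{\delta W}n\tag{6}$$

*whenever $|S|\le2$, $S\cap E=\emptyset$, $\|z_S\|\le T$ and $\|t\|\le T$.*

*Proof.* Scale the valuations so that $W=1$. The first inequality holds because the agents of $S$ may be given their bundles $x_j$.

View the middle expression as a function of $s=t+z_S$ on $\|s\|\le2T$. By (5) it is $(6/n)$-Lipschitz. It therefore suffices to obtain the bound $\delta/(2n)$ at each point $s$ of a finite $(\delta/12)$-net.

Fix such an $s$ and put $c=\mathbf 1+s/n$. Call $S$ *bad* if $|S|\le2$, $\|z_S\|\le T$, and this bound fails. We show that the number of pairwise disjoint bad sets is bounded. The union of a maximal disjoint family meets every bad set, so the union of these families over the net serves as $E$.

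Define

$$e_j(\lambda)=H_j(\lambda)-v_j(x_j)+\lambda\cdot x_j,\qquad\ell(\lambda)=1+\lambda\cdot\Big(c-\sum_jx_j\Big)-F(c).$$

Each $e_j$ is convex and nonnegative. By (3),

$$\ell(\lambda)+\sum_je_j(\lambda)\ge0\qquad\text{for all }\lambda\ge0.\tag{7}$$

For a bad set $S$, let $\lambda_S$ attain the minimum in (3) at the supply $c-\sum_{j\in S}x_j$. Then

$$\ell(\lambda_S)+\sum_{j\notin S}e_j(\lambda_S)<-\frac\delta{2n}.\tag{8}$$

We have $F(c)\le1+2T/n$, $c-\sum_jx_j\ge s/n$ and $\|\lambda_S\|_1\le3$. Thus $-\ell(\lambda_S)\le8T/n$, and (8) gives $\sum_{j\notin S}e_j(\lambda_S)\le8T/n$.

Suppose there are $m\ge L+2$ disjoint bad sets. A random choice of $L+2$ of them shows that some choice $S_1,\dots,S_{L+2}$ has

$$\sum_{g\ne h}\ \sum_{j\in S_g}e_j(\lambda_{S_h})\le\frac{8(L+1)(L+2)T}{(m-1)n}.\tag{9}$$

By Radon's theorem, the $L+2$ points $\lambda_{S_h}$ can be split into two groups whose convex hulls share a point $\lambda$. For each $g$, this point lies in the convex hull of the $\lambda_{S_h}$ with $h\ne g$. By convexity, $\sum_g\sum_{j\in S_g}e_j(\lambda)$ is at most the left side of (9).

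The remaining part of (7) is the convex function $\ell+\sum_{j\notin\cup_gS_g}e_j$. By (8) it is below $-\delta/(2n)$ at each $\lambda_{S_h}$, and hence at $\lambda$. So (7) forces $m-1\le16(L+1)(L+2)T/\delta$. ∎

We also need the effect of a removal on the surplus. Let $R_i=\sum_{j\ne i}W_{ij}-(n-2)W_i$ be the surplus before rebates in the economy without $i$. Define

$$\Gamma(f,\mu,z)=\int\big[f(z+w)-f(z)-f(w)\big]\,\mu(da,dw).$$

The integrand is at most $6\|z\|$ in absolute value. Hence $\Gamma$ is jointly continuous, with the weak topology on $\mu$.

**Lemma 6.** *For each $n$, let $v$ be a finitely supported random profile with $W>0$. Let $i,j$ be independent uniform agents, independent of $v$. As $n\to\infty$, the following tend to zero in probability:*

- *(a) $\sup_{\|t\|\le T}\big|\frac nW[F_S(\mathbf 1+t/n)-W_S]-(\tau_{z_S}f)(t)\big|$, for each $T$ and for $S=\{i\}$ and $S=\{i,j\}$;*
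- *(b) $R_i/W-\rho-\Gamma(f,\mu,z_i)$.*

*Proof.* Scale so that $W=1$. Since $\mathbb E\|z_i\|\le L$, the vectors $z_S$ are tight. The set $S$ meets the set $E$ of Lemma 5 with probability $O(1/n)$. Applying (6) at $t$ and at 0 proves (a).

Put $D_{ij}=W-W_i-W_j+W_{ij}$ for $i\ne j$, and $D_{ii}=0$. Then $R_i-R=\sum_jD_{ij}$. Applying (6) with $t=0$ to $\{i\}$, $\{j\}$ and $\{i,j\}$ shows that

$$Z_{ij}:=nD_{ij}-\big[f(z_i+z_j)-f(z_i)-f(z_j)\big]\to0$$

in probability. The quantity in (b) is $\frac1n\sum_jZ_{ij}$, so we must justify the averaging over $j$.

Call $j$ *large* if $v_j(x_j)>T/n$. There are at most $n/T$ large agents. We have

$$D_{ij}=(W-W_i)-(W_j-W_{ij}).$$

Apply (2) to the whole economy and to the economy without $j$. For each fixed $j$, it shows that the average of $|D_{ij}|$ over $i$ is at most $2/n$. The large agents therefore contribute at most $(2+6L)/T$ to $\mathbb E\frac1n\sum_j|Z_{ij}|$.

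For the other agents, $|D_{ij}|\le W-W_{ij}\le v_i(x_i)+T/n$. With probability at least $1-(L+1)/T$, both $nv_i(x_i)\le T$ and $\|z_i\|\le T$. On this event, $|Z_{ij}|\le8T$ for every $j$ that is not large, and bounded convergence applies. Let $n\to\infty$ and then $T\to\infty$. ∎

## 5. Proof of Theorem 1

### 5.1 A limiting pair

Suppose the theorem fails. Then for some $\varepsilon>0$ there is a sequence of domains that are not $(\varepsilon,K)$-solvable, with $n\ge K\to\infty$. We may assume that they all belong to the same setting of Assumption 1.

Take $(i,v,v')$ from Lemma 4, and an independent uniform agent $j$. Write

$$X=(\sigma,\rho,f,\mu),\qquad(a,z)=(a_i,z_i),\qquad(b,w)=(a_j,z_j)$$

for the quantities computed from $v$. Write $X',z',w'$ for those computed from $v'$. The labels $a$ and $b$ are common to the two profiles.

The probability measures on $\Delta\times\mathbb R_+^L$ whose second coordinate has mean at most $\mathbf 1$ form a weakly compact set. So all these variables are jointly tight. Pass to a subsequence that converges in law, and use Skorokhod's representation to make the convergence almost sure. From now on the same symbols denote the limits. They have four properties.

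- **(P1)** The law is unchanged when primed and unprimed variables are exchanged. Moreover, $\sigma'=-\sigma$ and $\mathbb E[\sigma\rho]\ge\varepsilon$.
- **(P2)** Given $X$, the pair $(a,z)$ has law $\mu$. Given $(X,X')$, the pairs $(b,w)$ and $(b,w')$ have laws $\mu$ and $\mu'$.
- **(P3)** $\tau_zf=\tau_{z'}f'$ and $\tau_{z+w}f=\tau_{z'+w'}f'$.
- **(P4)** $\rho+\Gamma(f,\mu,z)=\rho'+\Gamma(f',\mu',z')$.

Property (P1) comes from Lemma 4. Property (P2) holds before the limit and is preserved, because it can be tested against bounded continuous functions.

For (P3) and (P4), note that $F_{\{i\}}$, $F_{\{i,j\}}$ and $R_i$ are the same for $v$ and $v'$. By (2), $\mathbb E[1-W_i/W]\le1/n$ for both profiles, so $W(v')/W(v)\to1$ in probability. Now apply Lemma 6 to each profile.

We shall show that $\mathbb E[\sigma\rho]=0$, which contradicts (P1).

### 5.2 A coordinate on each orbit

For $f\in\mathcal K$, let

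$$Q(f)=\Big\{q\in\mathbb R^L:\sup_t\,[f(t)-q\cdot t]<\infty\Big\}.$$

This set is bounded and convex, contains all supergradients of $f$, and is unchanged by $\tau_z$. Let $V(f)$ be the span of $Q(f)-Q(f)$, and let $P$ be the orthogonal projection onto $V(f)$.

**Lemma 7.** *(a) $\tau_zf=f$ if and only if $Pz=0$. The space $V(f)$ is spanned by differences of gradients of $f$.*

*(b) There is a Borel map $m:\mathcal K\to\mathbb R^L$ with $m(\tau_zf)=m(f)-Pz$ for all $f$ and $z$.*

*Proof.* (a) If $\tau_zf=f$, then $f(kz)=kf(z)$ for all integers $k$. Hence $q\cdot z=f(z)$ for every $q\in Q(f)$, and $Pz=0$. If $Pz=0$, then $z$ is orthogonal to all differences of gradients. That property in turn makes $z\cdot\nabla f$ constant almost everywhere, and so $\tau_zf=f$. The three conditions are thus equivalent, which proves both claims.

(b) Let $\bar q$ be the centroid of $Q(f)$ within its affine hull. It lies in the relative interior of $Q(f)$, so $f(t)-\bar q\cdot t$ tends to $-\infty$ at least linearly on $V(f)$. Let $m(f)$ be the mean of the probability density on $V(f)$ that is proportional to $\exp(f(t)-\bar q\cdot t)$. If $V(f)=\{0\}$, set $m(f)=0$.

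Since $\tau_zf=\tau_{Pz}f$, replacing $f$ by $\tau_zf$ shifts this density by $-Pz$. Finally, the closure of $Q(f)$ is determined by $\inf_{q\in Q(f)}q\cdot t=\lim_kf(kt)/k$. It is therefore a Borel function of $f$, and so are $P$, $\bar q$ and $m$. ∎

The next lemma is the only place where the restrictions in Assumption 1 are used. For a continuous function $h$ on $\Delta$, put

$$\psi_h(\xi)=\int h(a)\,e^{-\mathrm i\,\xi\cdot Pw}\,\mu(da,dw).$$

**Lemma 8.** *Almost surely, for Lebesgue-almost every $\xi\in\mathbb R^L$, there is an $h$ with $\psi_h(\xi)\ne0$.*

*Proof.* A bounded analytic function on a half-plane that is not identically zero has nonzero boundary values almost everywhere (Rudin, 1987, Thm. 17.18). Consequently:

**(H)** The Fourier transform of a nonzero finite complex measure on $[0,\infty)$ is nonzero almost everywhere.

The same conclusion holds for a probability measure on $\mathbb R_+^k$, by induction on $k$. Indeed, for almost every $s'\in\mathbb R^{k-1}$ its transform is nonzero at $(s',0)$. For each such $s'$, (H) applies in the last variable.

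*Setting (a).* We first show that $V(f)$ is spanned by nonnegative vectors. Let $f_n\to f$ be the functions before the limit, with valuations scaled so that $W=1$. Put

$$\gamma_n(q)=n\Big[q\cdot\mathbf 1+\sum_jH_j(q)-1\Big].$$

This function is nonnegative and submodular. By (3), $f_n(t)\le q\cdot t+\gamma_n(q)$ for $\|t\|<n/2$, with equality when $q$ is a supergradient at $t$.

Let $q,q'$ be gradients of $f$ at two points. Supergradients $q_n,q_n'$ of $f_n$ at these points converge to $q,q'$, and $\gamma_n(q_n)$ and $\gamma_n(q_n')$ stay bounded. Hence

$$\gamma_n(q_n\wedge q_n')\le\gamma_n(q_n)+\gamma_n(q_n')$$

stays bounded, and so $q\wedge q'\in Q(f)$. Thus $q-q'$ is the difference of the nonnegative vectors $q-q\wedge q'$ and $q'-q\wedge q'$, both of which lie in $V(f)$.

By Lemma 7(a), $V(f)$ has a basis $d_1,\dots,d_k\ge0$. Under $\mu$, the vector $(d_1\cdot w,\dots,d_k\cdot w)$ lies in $\mathbb R_+^k$. Expanding $P\xi$ in this basis shows that $\psi_1\ne0$ almost everywhere.

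*Setting (b).* Here $\mu$ has compact support. So $\psi_1$ is real analytic, and $\psi_1(0)=1$.

*Setting (c).* Here $\mu$ is carried by the closed set $\{(a,sa):a\in\Delta,\ s\ge0\}$. Let $\psi^a(\xi)$ be the conditional mean of $e^{-\mathrm i\,s\,\xi\cdot Pa}$ given the label $a$. It equals 1 if $Pa=0$. Otherwise, by (H), it is nonzero for almost every $\xi$. By Fubini's theorem, for almost every $\xi$ the complex measure $\psi^a(\xi)\mu(da)$ on $\Delta$ is nonzero. Some continuous $h$ has a nonzero integral against it. ∎

### 5.3 Completion of the proof

Write $m=m(f)$ and $f^\circ=\tau_mf$. By Lemma 7, all translates of $f$ have the same $f^\circ$. Let $\bar\mu$ be the image of $\mu$ under $(a,w)\mapsto(a,Pw)$. From (P3) and Lemma 7,

$$P=P',\qquad f^\circ=(f')^\circ,\qquad m-Pz=m'-Pz',\qquad Pw=Pw'.\tag{10}$$

The last equality and (P2) give $\bar\mu=\bar\mu'$.

The difference of two translates of $f$ is bounded, so we may define

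$$\eta=\rho+\int(f^\circ-f)\,d\bar\mu.$$

The integrand of $\Gamma$ equals $(\tau_zf-f)(w)$. It also equals $(\tau_wf-f)(z)$, and so it depends on $w$ only through $Pw$. Hence

$$\rho+\Gamma(f,\mu,z)=\eta+\int(\tau_zf-f^\circ)\,d\bar\mu.$$

The last integral is the same for primed and unprimed variables, so (P4) gives $\eta=\eta'$.

The variable $I=(f^\circ,\bar\mu,\eta)$ is therefore unchanged by the exchange in (P1). Since $f=\tau_{-m}f^\circ$, the ratio $\rho$ is a Borel function of $(I,m)$.

For a bounded Borel function $\chi$, consider

$$\sigma\,\chi(I)\,h(a)\,e^{\mathrm i\,\xi\cdot(m-Pz)}.$$

By (10), the exchange only reverses its sign. Its mean is therefore zero. Conditioning on $X$ and using (P2), we obtain

$$\mathbb E\big[\sigma\,e^{\mathrm i\,\xi\cdot m}\,\chi(I)\,\psi_h(\xi)\big]=0.\tag{11}$$

Let $\Lambda_I(A)=\mathbb E[\sigma\,1\{m\in A\}\mid I]$, defined through a regular conditional law. This is a finite signed measure on $\mathbb R^L$. Since $\psi_h(\xi)$ is a function of $I$, equation (11) says that $\hat\Lambda_I(\xi)\psi_h(\xi)=0$ almost surely.

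This identity holds simultaneously for all rational $\xi$ and all $h$ in a countable dense set. By continuity it then holds for all $\xi$ and $h$. Lemma 8 now shows that the continuous function $\hat\Lambda_I$ vanishes almost everywhere, so $\Lambda_I=0$.

Since $\rho$ is a bounded function of $(I,m)$, it follows that $\mathbb E[\sigma\rho]=0$. This contradicts (P1). ∎

## 6. Complements and a lower bound

### 6.1 A test distribution

Property (H) fails for variables that take both signs. We use this failure to build a test that no rebates can influence.

**Lemma 9.** *There is a symmetric probability law $\omega$ on $\mathbb Z$, with all moments finite, such that:*

- *(a) its characteristic function $\hat\omega$ is nonnegative and vanishes for $\pi/2\le|u|\le\pi$;*
- *(b) $\omega(0)>1/5$, $\omega(1)>0$, and $\sum_k|k|\,\omega(k)<2$.*

*Proof.* Let $g\ne0$ be smooth, even, nonnegative, and supported in $(-\pi/4,\pi/4)$. Take $\omega(k)$ proportional to $\big(\int g(u)\cos ku\,du\big)^2$. Then $\omega$ decays faster than any power, and $\omega(1)>0$. On $[-\pi,\pi]$, $\hat\omega$ is a positive multiple of $g*g$, which gives (a). By Parseval's identity,

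$$\omega(0)=\frac{(\int g)^2}{2\pi\int g^2},\qquad\sum_kk^2\omega(k)=\frac{\int(g')^2}{\int g^2}.$$

For $\cos2u$ restricted to $(-\pi/4,\pi/4)$, these expressions equal $2/\pi^2>1/5$ and $4$. Choose $g$ close to this function in the Sobolev space $H^1$, so that $\omega(0)>1/5$ and the variance is below 5. The Cauchy-Schwarz inequality gives $\sum_k|k|\omega(k)<\sqrt{(4/5)\cdot5}=2$. ∎

Let $k_1,\dots,k_n$ be independent with law $\omega$, and let $Y=\sum_ik_i$.

**Lemma 10.** *For each $n$, let agent $i$'s valuation be determined by $k_i$. Suppose there are positive constants $C,\kappa,\bar W$, independent of $n$, such that $W\le C$ always and, outside an event of probability $O(n^{-4})$,*

$$W\le\bar W,\qquad W=A-\frac\kappa n|Y|.$$

*Here $A=\sum_iA_i(k_i)$ and $\mathbb EA^2\le C$. If rebates achieve $-\alpha_nW\le B\le\beta_nW$ at these profiles, with $\alpha_n,\beta_n\ge0$, then*

$$\liminf_n\,(\alpha_n+\beta_n)\ge\frac{\kappa\,\omega(0)}{\bar W}.$$

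*Proof.* Put $\varphi(s)=(-1)^s\omega(s)$. Then $\hat\varphi(u)=\hat\omega(u+\pi)$, so $\hat\omega\hat\varphi=0$ and $\omega*\varphi=0$. Therefore

$$\mathbb E[\varphi(Y)\mid k_{-i}]=0\qquad\text{for every }i.\tag{12}$$

Also $\sum_s\varphi(s)=0$, so the positive and negative parts $\varphi_+$ and $\varphi_-$ each sum to $1/2$. Fejér's identity $|s|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos su}{1-\cos u}\,du$ gives

$$\sum_s|s|\,\varphi(s)=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\hat\varphi(u)}{1-\cos u}\,du\le-\frac{\omega(0)}2.\tag{13}$$

By (1), the function $G=B+(n-1)W$ equals $\sum_i(W_i-r_i)$, whose $i$th term does not depend on $k_i$. The function $G$ is bounded, although the separate rebates need not be integrable. Let $k'$ be an independent copy of $k$. The alternating sum over a cube (cf. Walker, 1980) vanishes:

$$\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\,G(k'_S,k_{-S})=0.$$

Multiply by $\varphi(Y)$ and take expectations. By (12), each term with $S\ne\emptyset$ has mean zero. Hence $\mathbb E[G\varphi(Y)]=0$. Equation (12) also gives $\mathbb E[A\varphi(Y)]=0$.

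Bounding the contribution of the exceptional event by the Cauchy-Schwarz inequality, we get

$$\mathbb E[B\varphi(Y)]=-(n-1)\,\mathbb E[W\varphi(Y)]=\frac{n-1}n\,\kappa\,\mathbb E\big[|Y|\varphi(Y)\big]+O(1/n).$$

By the local limit theorem for lattice laws of span one, $\sqrt n\,\Pr(Y=s)$ is uniformly bounded and converges to the same constant $\gamma>0$ for every $s$. Thus (13) gives

$$\lim_n\ -\sqrt n\,\mathbb E[B\varphi(Y)]\ge\frac{\gamma\kappa\,\omega(0)}2.$$

On the other hand,

$$-\sqrt n\,\mathbb E[B\varphi(Y)]\le\sqrt n\,\mathbb E\big[W(\alpha_n\varphi_+(Y)+\beta_n\varphi_-(Y))\big]\le(\alpha_n+\beta_n)\Big(\frac{\gamma\bar W}2+o(1)\Big).$$

Comparing the two bounds proves the lemma. ∎

### 6.2 Two links in series

*Proof of Theorem 2.* By Section 2.1, the mechanism is a VCG mechanism with rebates. Give agent $i$ the valuation

$$v_i(y)=\begin{cases}\min\{y_1,k_i/n\}&\text{if }k_i>0,\\ \min\{y_2,|k_i|/n\}&\text{if }k_i<0,\\ \min\{y_1,y_2,1\}&\text{if }k_i=0.\end{cases}$$

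Always $W\le2$. The single-link demands total $X_1=\frac1n\sum_i(k_i)_+$ and $X_2=\frac1n\sum_i(k_i)_-$. Their means are below 1, and eighth moments are finite. So outside an event of probability $O(n^{-4})$, both totals are at most 1 and some $k_i$ is zero. In that case

$$W=\max_{0\le s\le1}\big[s+\min\{X_1,1-s\}+\min\{X_2,1-s\}\big]=1+\frac{X_1+X_2}2-\frac{|Y|}{2n}.$$

Lemma 10 applies with $\kappa=1/2$ and $\bar W=2$. It gives the bound $\omega(0)/4>1/20$ along every sequence of mechanisms with $n\to\infty$. ∎

### 6.3 Rich polyhedral classes

*Proof of Theorem 3.* The first assertion follows from Theorem 1 in setting (a). For the second, let $H$ be an indirect utility in the class that is not submodular.

On a product of intervals, submodularity in each pair of coordinates implies submodularity (Topkis, 1978). After relabeling the goods, there are therefore prices $\bar\lambda_3,\dots,\bar\lambda_L$ for which

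$$\tilde H(\lambda_1,\lambda_2)=H(\lambda_1,\lambda_2,\bar\lambda_3,\dots,\bar\lambda_L)$$

is not submodular.

The function $\tilde H$ is convex and piecewise linear. Its mixed derivative is a measure carried by the edges between pieces. On an edge with normal $(g_1,g_2)$, this measure has the sign of $g_1g_2$. So some edge in the open quadrant has a strictly positive normal. Near an interior point $\lambda^0$ of that edge,

$$\tilde H(\lambda)=\tilde H(\lambda^0)-d\cdot(\lambda-\lambda^0)+|g\cdot(\lambda-\lambda^0)|,\qquad d\ge0,\quad g_1,g_2>0.$$

Choose $\Theta$ larger than $\lambda^0_1$, $\lambda^0_2$ and all the $\bar\lambda_l$. Choose $\delta>0$ so small that all partial derivatives of $\delta H$ are below $1/4$ in absolute value, and the vector $X^0=\delta\,\mathbb E[(k_1)_+]\,g$ has coordinates at most $1/2$. Define

$$H_*=\delta H+\sum_{l\le2}(1-\delta d_l-X^0_l)(\Theta-\lambda_l)_++\sum_{l\ge3}\Big[\tfrac12(\bar\lambda_l-\lambda_l)_++\tfrac34(\Theta-\lambda_l)_+\Big].$$

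Give agent $i$ the indirect utility

$$\frac\delta n\big[g_1(k_i)_+(\Theta-\lambda_1)_++g_2(k_i)_-(\Theta-\lambda_2)_+\big],$$

and add $H_*$ to that of agent 1. By richness, all these valuations belong to $\mathcal V$.

Put $X=\frac\delta n\big(g_1\sum_i(k_i)_+,\ g_2\sum_i(k_i)_-\big)$. Its mean is $X^0$. By (3),

$$W=\min_{\lambda\ge0}\Big\{\lambda\cdot\mathbf 1+H_*(\lambda)+\sum_{l\le2}X_l(\Theta-\lambda_l)_+\Big\}.\tag{14}$$

Taking $\lambda=\Theta\mathbf 1$ bounds $W$ by a constant. For $l\ge3$, the terms other than $\delta H$ have slope $-1/4$ below $\bar\lambda_l$ and slope at least $1/4$ above it. Every minimizer therefore has $\lambda_l=\bar\lambda_l$.At $X=X^0$, the objective as a function of $(\lambda_1,\lambda_2)$ equals a constant plus $\delta|g\cdot(\lambda-\lambda^0)|$ near $\lambda^0$. By convexity and coercivity, its minimizers form a nondegenerate compact segment $J$ with direction $e=(g_2,-g_1)$. Each convex summand must be affine on $J$, so $\lambda_1,\lambda_2\le\Theta$ there.

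Problem (14) can be written as a linear program in which only the cost vector depends on $X$. For $X$ in a fixed neighborhood of $X^0$, it therefore has a minimizer in $J$. In that neighborhood,

$$W(X)=W(X^0)+\min_{\lambda\in J}\sum_{l\le2}(X_l-X^0_l)(\Theta-\lambda_l)=A(X)-\kappa'\,|e\cdot(X-X^0)|,$$

where $A$ is affine and $\kappa'>0$.

Now $e\cdot(X-X^0)=\delta g_1g_2Y/n$, and $X$ lies in the neighborhood with probability $1-O(n^{-4})$. Lemma 10 gives $\liminf_nt_n(\mathcal V)>0$. ∎

## 7. Two applications

### 7.1 Scalar bids in a network

In the SSVCG mechanism, a scalar bid selects a surrogate valuation, and the planner runs the VCG mechanism on the selected surrogates. A rebate that depends only on the other bids leaves the Nash equilibria unchanged. Applying Theorem 1 in setting (c) to the surrogates gives the following.

**Corollary 11.** *Fix $L$ and $\varepsilon>0$, and let $n$ be sufficiently large. Consider any network with $L$ links and known routes, and any family of surrogates that are valuations in the sense of Section 2.1. The SSVCG mechanism has rebates, possibly negative, under which the surplus at every bid profile lies between zero and $\varepsilon$ times the optimal surrogate welfare.*

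This is the criterion of Thirumulanathan et al. (2017). Their participation constraint is replaced here by the rebate bound of Theorem 1.

### 7.2 Public decisions

Suppose that $n$ agents choose among $L$ alternatives, and that agent $i$ has values $u_i\in[0,1]^L$. Let $U=\max_l\sum_iu_{il}$. The surplus of a Groves mechanism is $\sum_ih_i(u_{-i})-(n-1)U$, where the planner chooses the functions $h_i$.

**Corollary 12.** *For fixed $L$, there are efficient, dominant strategy, deficit-free mechanisms for this problem whose worst-case surplus is $o(n)$. Voluntary participation is not imposed.*

*Proof.* Associate with $u_i$ the valuation for $L$ goods whose indirect utility is

$$\frac1n\big[(2-\lambda\cdot u_i)_++(1-\lambda\cdot\mathbf 1)_+\big].$$

It satisfies Assumption 1(b) with $M=2$.

When $\lambda\cdot\mathbf 1=s$, the objective in (3) is at least $\max\{s,1\}+2-sU/n\ge3-U/n$. Equality holds at the unit vector of a best alternative. Hence $W=3-U/n$.

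Theorem 1 gives rebates with $0\le B\le3\varepsilon$. Set

$$h_i=3(n-1)+3\varepsilon-n(W_i-r_i).$$

By (1), the surplus in the public decision problem is $n(3\varepsilon-B)$, which lies in $[0,3\varepsilon n]$. ∎

## 8. Discussion

### 8.1 Summary

For a fixed number of divisible goods, and with voluntary participation relaxed, the VCG surplus can be made a vanishing fraction of welfare in each setting of Assumption 1. The two-link network shows that some restriction is needed. Its worst-case ratio vanishes if routes are known, or if demands are small. It exceeds 5% for all large $n$ when routes are private and the sizes of demands are unrestricted. Among rich polyhedral classes, the substitutes property is the exact dividing line.

### 8.2 Possible extensions

The proof of Theorem 1 uses compactness. It gives neither a formula for the rebates nor a bound on $K$. An explicit construction would be useful, and it might show how fast the number of goods can grow with $n$.

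We have not optimized the constant $1/20$. The limiting ratio for two links is unknown, as is its behavior as the number of links increases.

The example in Section 2.2 excludes exact voluntary participation for unrestricted concave valuations. It does not exclude it for a particular family of surrogates. For which surrogates Corollary 11 holds with nonnegative rebates is left open.
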